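# Gaussian Mean Shift: Basins with Infinitely Many Components and the Clusterings Reachable by Tuning the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean shift assigns each point to the mode at which its trajectory ends, and its only parameter is the bandwidth. We show that for the normal kernel this assignment can be far more complicated than the density estimate behind it. Four equally weighted points in the plane can produce a basin of attraction with infinitely many connected components, and this survives small displacements of the points. By the same mechanism, the clustering of a fixed finite data set can change infinitely often in a bounded range of bandwidths. For $n$ arbitrarily weighted points in dimension $d\ge3$, the largest number of clusterings obtainable by varying the bandwidth is $n^{(1-o(1))n}$, which has the same leading exponent as the number of all partitions. This many can occur in an arbitrarily short interval over which the number of modes is constant. In the plane we obtain $n^{(1/2-o(1))n}$ clusterings for weighted points and $2^{\Omega(n)}$ for unweighted points. In fixed dimension, the uniform spherical kernel yields only $O(n^{d+2})$.

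**Keywords:** mean shift; clustering; basin of attraction; bandwidth selection; lower bounds

## 1 Introduction

A mean shift cluster is defined by an iteration. It is nevertheless usually pictured as a hill of the estimated density, whose outline changes gradually with the resolution of the analysis. This picture suggests that a cluster occupies one region of the feature space, and that tuning the bandwidth selects from a short list of decompositions.

The procedure goes back to Fukunaga and Hostetler [9] and Cheng [7]. Comaniciu and Meer [8] developed it into a general technique in which clusters are delineated by basins of attraction and the user sets only the bandwidth. They showed that the density increases along every trajectory and that, with the normal kernel, consecutive steps form an acute angle. Their argument for the convergence of the iterates has a gap [13], which has since been closed for this kernel [16]. One of the bandwidth selection rules they discuss looks for a range over which the number of clusters stays fixed [8, Sec. 3.1].

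These guarantees concern single trajectories. We ask whether they can be strengthened to guarantees about the decomposition. For the continuous gradient flow, which defines the population version of modal clustering [5], every basin is connected. Mean shift approximates that flow in a large sample limit [1, 2]. Less is known for a fixed data set. The closest work is by Carreira-Perpiñán [3], who gave computed examples of nonconvex, disconnected and apparently fractal basins for Gaussian mixtures. It is also known that the clusterings at different bandwidths need not be nested [4]. We are not aware of an earlier proof that a basin can have infinitely many components, or of a superpolynomial lower bound on the number of clusterings.

Both are obtained here from one mechanism. Between two distant data points lies a saddle, and the trajectories leaving it sweep the segment which joins the two points. Every basin met by that segment is therefore reproduced near the saddle at infinitely many scales. This principle is familiar from the theory of Wada basins [12, 14]. The new steps are to realize it with a kernel density estimate, to prove that the copies lie in different components, and to make many saddles respond independently to one bandwidth.

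In Section 2 the procedure is defined and the cases with simple behavior are identified. In Section 3 basins with infinitely many components are constructed. In Section 4 the dependence on the bandwidth is analyzed, and in Section 5 the scope of the results is discussed.

## 2 The Mean Shift Map

Let $x_1,\dots,x_n\in R^d$ be distinct points with weights $w_i>0$. The data is *unweighted* if all the weights are equal. Up to a constant factor, the density estimate with the normal kernel and bandwidth $h$ is

$$f_h(y)=\sum_i w_i\,e^{-\|y-x_i\|^2/2h^2}. \tag{1}$$

Denote by $P_i(y)$ the share of the $i$-th term in (1). The procedure iterates the map

$$T_h(y)=\sum_i P_i(y)\,x_i=y+h^2\nabla\ln f_h(y). \tag{2}$$

Its values lie in the convex hull of the data, and its fixed points are the stationary points of $f_h$. We use the result of [16] that every trajectory of (2) converges to a stationary point. The *clustering at bandwidth $h$* is the partition of the data points according to their limits.

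### 2.1 Modes and Their Persistence

The Jacobian $J(y)$ of $T_h$ is $h^{-2}$ times the covariance matrix of the data under the probabilities $P_i(y)$. It is thus symmetric and positive semidefinite. A stationary point is nondegenerate when 1 is not an eigenvalue of $J$. By a *mode* we mean a nondegenerate local maximum, i.e., a fixed point with $\|J\|<1$. Its *basin* is the open set of all starting points which converge to it.

The following standard fact will be called *persistence*. If a compact set lies in the basin of a mode, then every mean shift map sufficiently $C^1$-close to $T_h$ on a large fixed ball has a nearby mode whose basin contains the set. Indeed, $T_h$ contracts a small ball around the mode, and one of its iterates sends the set into the interior of that ball. Both properties are open. The nearby mode keeps the name of the original one.

Persistence covers small changes of the bandwidth, the positions and the weights. It also covers the addition of very light or very distant points, and the splitting of a point into nearby points of the same total weight. Data with rational weights can therefore be replaced by unweighted data.

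### 2.2 Two Simple Cases

When $d=1$ the map $T_h$ is nondecreasing, so every basin is an interval.

With the uniform spherical kernel, $y$ is moved to the weighted mean of the data in the closed ball of radius $h$ around it. The iteration stops after finitely many steps [8, 11]. Each basin is a union of cells of an arrangement of $n$ spheres, and so has finitely many components.

The dependence of this kernel on $h$ is also limited. For fixed $d$, balls of all radii cut out $O(n^{d+1})$ subsets of the data. Hence the trajectories of the data points stay in a set $Y$ of size $O(n^{d+1})$ which does not depend on $h$. They can change only when $h$ crosses one of the distances between $Y$ and the data. Thus *the uniform kernel produces $O(n^{d+2})$ clusterings over all bandwidths, whatever the weights.*

From now on the kernel is normal.

## 3 The Shape of the Basins

### 3.1 The Effect of an Outlier

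A distant point hardly changes the density near the rest of the data. Its effect on the basins can still be drastic.

**Theorem 1** *Let $h=1$. Let $b$ be a data point and $e$ a unit vector such that $\langle x-b,e\rangle<0$ for all the other data points $x$. Assume that $b$ lies in the basin of a mode $c_0$, and that the ray $\{b+se:s>0\}$ meets the basins of $k\ge1$ other modes $c_1,\dots,c_k$. Add a point of any fixed weight at $b+Le$. If $L$ is large enough, then for the new data and all its sufficiently small perturbations:*

- *each of the basins of $c_1,\dots,c_k$ has infinitely many connected components;*
- *the boundaries of the basins of $c_0,\dots,c_k$ have a common part of Hausdorff dimension at least $d-1$.*

The proofs of all the theorems are in the Appendix.

Every $k$ can occur in the plane. Take unit weights at $(1,jM)$, $j=0,\dots,k$, with $M$ large. Each point has its own mode, whose basin contains the horizontal line through the point. Now add a very light point $b=(0,0)$, and take $e$ in the direction $(-2kM,1)$.

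### 3.2 Four Points

For $k=1$ no weights are needed.

**Theorem 2** *Let $h=1$. For every sufficiently small $\eta>0$ and all $L$ sufficiently large depending on $\eta$, the four unweighted points*

$$(0,-\eta),\qquad \Big(\tfrac{3}{\sqrt2},\ \tfrac{\sqrt5}{2}\Big),\qquad \Big(\tfrac{3}{\sqrt2},\ -\tfrac{\sqrt5}{2}\Big),\qquad (-L,\ L-\eta) \tag{3}$$

*have a basin with infinitely many connected components. The same holds for all sufficiently close configurations.*

Every trajectory in this example converges, climbs the density, and turns by less than 90 degrees at each step. These properties thus imply no bound on the number of pieces of a basin, not even one depending on $n$.

## 4 Dependence on the Bandwidth

### 4.1 Infinitely Many Changes

When the bandwidth varies, the saddle moves and carries the accumulating components with it. A data point in their way is relabeled again and again.

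**Theorem 3** *For some $n$ there is a nonempty open set of unweighted $n$-point data sets in the plane with the following property. There are bandwidths $h_1>h_2>\cdots$, with a positive limit, such that $x_1$ and $x_2$ converge to the same mode at $h_j$ for even $j$, and to different modes for odd $j$.*

### 4.2 Prescribing the Clusters

The relabeling caused by one saddle is asymptotically periodic in the logarithm of the change in bandwidth. Saddles with rationally independent frequencies run through all combinations of labels.

**Theorem 4** *Let $m,k\ge2$ and $\varepsilon>0$. There are a data set with positive integer weights, containing points $p_1,\dots,p_m$ and $q_1,\dots,q_k$, and an interval $I\subset[1,1+\varepsilon]$, with the following properties.*

1. *For all $h\in I$ the stationary points of $f_h$ are nondegenerate, and the number of modes is the same.*
2. *For all $h\in I$ the points $q_1,\dots,q_k$ converge to $k$ different modes.*
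3. *For every map $\sigma:\{1,\dots,m\}\to\{1,\dots,k\}$ there is an $h\in I$ at which each $p_i$ belongs to the cluster of $q_{\sigma(i)}$.*

*The data can be chosen with $2m+k+1$ points in $R^2$, or with $m+2\lceil\sqrt m\,\rceil+k$ points in $R^3$.*

For $k=m$, every partition of $p_1,\dots,p_m$ is obtained from the same data by adjusting the bandwidth alone. A constant number of modes therefore does not certify that the decomposition is stable.

### 4.3 The Number of Clusterings

Let $C_d(n)$ be the largest number of different clusterings of $n$ weighted points in $R^d$, as $h$ ranges over $(0,\infty)$. There are at most $n^n$ partitions, so $\ln C_d(n)\le n\ln n$. From dimension three on, this bound is asymptotically exact.

**Theorem 5**

1. *For $d\ge3$, $\ln C_d(n)=(1-o(1))\,n\ln n$. In the plane, $\ln C_2(n)\ge(\frac12-o(1))\,n\ln n$.*
2. *There are unweighted $n$-point data sets in the plane with $2^{\Omega(n)}$ different clusterings.*
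3. *Let $m,k\ge2$ and $\varepsilon>0$. In a sufficiently high dimension there is an unweighted data set containing $m$ disjoint groups of equal size, which together hold at least a fraction $1-\varepsilon$ of the points, such that every assignment of the groups to $k$ designated modes occurs at some $h\in[1,1+\varepsilon]$.*

The points $p_i$ of Theorem 4 are very light. The last statement shows that when the dimension is unrestricted, the relabeled points can make up almost all the data.

## 5 Discussion

In [8] the normal kernel is favored for the smoothness of its trajectories. For the worst case complexity of the decomposition, the comparison is reversed. In fixed dimension the uniform kernel gives finitely many components, finitely many changes with the bandwidth, and polynomially many clusterings. With the normal kernel all three properties fail in the plane.

The results concern exact limits of the iteration. The constructions use thin regions and short bandwidth intervals, and Theorem 4 uses very unequal weights. They do not conflict with the consistency results [1, 2], and they do not show that typical data behaves this way. They do show that a general guarantee on the shape or stability of the clusters needs assumptions beyond the nondegeneracy of the stationary points.

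We do not know whether three points can produce infinitely many components. The constant $\frac12$ in the plane may not be optimal, and for unweighted planar data a gap remains between $2^{\Omega(n)}$ and $n^n$.

## Appendix

### Three Lemmas on Gates

Let $a,b$ be data points. Put $D=\|b-a\|$, $v=(b-a)/D$ and $\gamma=\ln(w_b/w_a)$. Let $o$ be their midpoint, $W$ the closed unit ball around $o$, and $u(y)=\langle y-o,v\rangle$. The *axis* is the line through $a$ and $b$, and the subscript $\perp$ denotes the component orthogonal to $v$. A *target* is a point of the axis with $1\le u\le D/2$.

If $a$ and $b$ were the only data, the map would be

$$T^0_h(y)=o+\varphi\big(u(y)/h^2\big)\,v,\qquad \varphi(u)=\frac D2\tanh\frac{Du+\gamma}{2},\qquad \varphi'=\frac{D^2}{4}-\varphi^2. \tag{A.1}$$

Fix $0<\delta\le1/10$. We call $(a,b)$ a *gate* if $D$ is sufficiently large in terms of $\gamma$ and $\delta$, and if on $W$ at $h=1$ the difference $T_h-T^0_h$ and its first derivatives in $y$ and $h$ have norms less than $\delta$. In particular we require $|\varphi(\pm\frac12)\mp D/2|<\delta$.

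There is a simple way to verify the condition on $T_h-T_h^0$. Suppose that all the data lies within $O(D)$ of $o$, and that on $W$ the other points have total share at most $\zeta$. The map and its first derivatives are expressed by moments of order at most three under the probabilities $P_i$. The three norms are therefore

$$O(\zeta D^3). \tag{A.2}$$

A *crossing* is a continuous path in $W$, defined on a compact interval, which starts at $u=-\frac12$ and ends at $u=\frac12$.

**Lemma 1** *For a gate, let $y(\tau)$, $\tau\in I_0$, be a crossing. Let $S_\tau$ be a continuous family of maps with $\|S_\tau-T^0_1\|<\delta$ on $W$. There are intervals $I_0\supset I_1\supset\cdots$ such that $S_\tau^j(y(\tau))$ is a crossing on $I_j$. For every target and every $j$, there is a $\tau\in I_j$ to the right of $I_{j+1}$ for which $S^{j+1}_\tau(y(\tau))$ is within $3\delta$ of the target.*

*Proof.* On $I_j$ the path $S_\tau^{j+1}(y(\tau))$ stays within $\delta$ of the axis. Its coordinate $u$ runs from below $-D/2+2\delta$ to above $D/2-2\delta$. End $I_{j+1}$ at the first time $u=\frac12$, and begin it at the last earlier time $u=-\frac12$. The intermediate value theorem, applied to the rest of the path, gives the second claim. ∎

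The next lemma uses Poincaré's classical parameterization of an unstable curve [15], with the bandwidth as an additional variable.

**Lemma 2** *For a gate, $T_1$ has a unique fixed point $p$ in $W$. The Jacobian at $p$ has one eigenvalue $\lambda=D^2/4+O(1)$, and the others lie in $[0,\delta]$. There is a continuous curve $\Gamma:R\to R^d$ with $\Gamma(0)=p$ and the following properties.*

*(i) For some $s_-<0<s_+$ the arc $\Gamma([s_-,s_+])$ stays within $\delta$ of the axis, and runs from $u<-0.9$ to $u>0.9$.*

*(ii) Every target is within $3\delta$ of some $\Gamma(s)$ with $s>0$.*

*(iii) If $\gamma>0$, there is a $\kappa>0$ such that $T^j_{1+t}(p)\to\Gamma(s)$ whenever $j\to\infty$ and $\kappa t\lambda^j\to s$.*

*Proof.* Write $E=T_1-T_1^0$. The fixed point equation is

$$u=\varphi^{-1}\big(u-\langle E(y),v\rangle\big),\qquad (y-o)_\perp=E(y)_\perp .$$

On $[-2,2]$ we have $\varphi^{-1}=-\gamma/D+O(D^{-2})$, with derivative $O(D^{-2})$. The right sides thus define a contraction of $W$ into its interior. This gives $p$, with $u(p)=-\gamma/D+O(D^{-2})$.

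By (A.1), $\varphi'(u(p))=D^2/4+O(1)$, and $J(p)$ is within $\delta$ of $\varphi'(u(p))vv^\top$. The claim about the eigenvalues follows, and $\lambda$ has a unit eigenvector $\xi=v+O(D^{-2})$. The vector $g=\partial_hT_h(p)|_{h=1}$ is within $\delta$ of $-2u(p)\varphi'(u(p))v$, so

$$\langle\xi,g\rangle=\gamma D/2+O(1). \tag{A.3}$$

Consider $F(y,t)=(T_{1+t}(y),t)$, and move the origin to its fixed point $(p,0)$. The Jacobian $M$ of $F$ there is diagonalizable, and its eigenvalues other than $\lambda$ lie in $[0,1]$. Write $\xi$ also for the eigenvector $(\xi,0)$, and let $|\cdot|$ be the maximum norm in an eigenbasis containing it.

Near the origin, $|F(z)-Mz|\le K|z|^2$ and $|F'(z)|\le\lambda(1+K|z|)$ for some $K$. For a small fixed $r>0$ it follows by induction on $i$ that

$$F^i\text{ is }2\lambda^i\text{-Lipschitz on }\{|z|\le r\lambda^{-j}\},\qquad 0\le i\le j. \tag{A.4}$$

Indeed, the earlier iterates satisfy $|F^l(z)|\le2r\lambda^{l-j}$, and $\prod_{l<j}(1+2Kr\lambda^{l-j})\le2$.

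For small $s$, the points $F(s\lambda^{-j-1}\xi)$ and $s\lambda^{-j}\xi$ differ by $O(s^2\lambda^{-2j})$. By (A.4), their images under $F^j$ differ by $O(s^2\lambda^{-j})$. Hence

$$\Gamma(s)=\lim_jF^j(s\lambda^{-j}\xi)=s\xi+O(s^2)$$

exists uniformly for small $s$, and lies in the subspace $t=0$. The relation $\Gamma(\lambda s)=T_1(\Gamma(s))$ extends it to all $s$.

To prove (iii), suppose that $\lambda^jz_j\to z$, where $z$ has $\xi$-coordinate $s$. Assume first that $|z|\le r/2$. For fixed $i$, the points $\lambda^{j-i}F^i(z_j)$ tend to $\lambda^{-i}M^iz$, which is within $\lambda^{-i}|z|$ of $s\xi$. Applying (A.4) to $F^{j-i}$ gives

$$\limsup_j|F^j(z_j)-\Gamma(s)|\le2\lambda^{-i}|z|.$$

Since $i$ is arbitrary, $F^j(z_j)\to\Gamma(s)$. For a larger $z$, use this with $j-j_0$ in place of $j$ and then apply $F^{j_0}$.

The left eigenvector of $M$ for $\lambda$ is $(\xi,\kappa)$ with $\kappa=\langle\xi,g\rangle/(\lambda-1)$. The starting point $(p,t)$ therefore has $\xi$-coordinate $\kappa t$. By (A.3), $\kappa>0$ when $\gamma>0$. This proves (iii).

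Return to the original coordinates and put $\Delta(y)=u(y)-u(p)$. The function $\varphi$ is increasing, and $\varphi'\ge D^2/8$ within $1/D$ of $u(p)$. Its average slope between $u(p)$ and any other point of $[-1,1]$ is thus at least 3. If $y\in W$ lies in the cone $\|(y-p)_\perp\|\le|\Delta(y)|$, then $\|E(y)-E(p)\|\le\sqrt2\,\delta|\Delta(y)|$. Consequently $T_1(y)$ lies in the cone, and $\Delta$ keeps its sign and at least doubles in magnitude.

For small $s\ne0$, the point $\Gamma(s)$ lies in the cone and $\Delta$ has the sign of $s$. Each half of $\Gamma$ therefore reaches the boundary of $W$, at a first parameter $s_\pm$, with that sign unchanged. On $[\lambda s_-,\lambda s_+]$ the curve consists of images of points of $W$, so it stays within $\delta$ of the axis. This gives (i). Finally $u(\Gamma(\lambda s_+))\ge D/2-2\delta$, and (ii) follows by continuity. ∎

**Lemma 3** *Take $m$ gates with $\gamma_i>0$, possibly in different data sets, with fixed points $p_i$ and eigenvalues $\lambda_i$. Assume that the numbers $1/\ln\lambda_i$ are linearly independent over the rationals. For each gate choose a mode whose basin at $h=1$ contains the closed $3\delta$-ball around some target. Then there are $h>1$ arbitrarily close to 1 at which every $p_i$ converges to its chosen mode.*

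*Proof.* By Lemma 2(ii), pick $s_i>0$ with $\Gamma_i(s_i)$ in the chosen basin. Kronecker's theorem [10, Ch. 23] states that a line whose direction has rationally independent coordinates is dense in the torus $R^m/Z^m$, as is each of its half-lines. Hence there is a sequence $t\downarrow0$ along which

$$\frac{\ln t}{\ln\lambda_i}\to\frac{\ln(s_i/\kappa_i)}{\ln\lambda_i}\pmod 1,\qquad i=1,\dots,m.$$

Equivalently, $\kappa_it\lambda_i^{j_i}\to s_i$ for suitable integers $j_i\to\infty$. By Lemma 2(iii), $T_{1+t}^{j_i}(p_i)\to\Gamma_i(s_i)$. Apply persistence to a small closed ball around $\Gamma_i(s_i)$. ∎

### Proof of Theorem 1

Take $b=0$ and $a=Le$, and let $R$ bound the norms of the original data. Put $z_0=b$, and for $i\ge1$ choose $z_i$ on the ray in the basin of $c_i$. By persistence there is a $\delta\le1/10$ such that, for all large $L$, the closed $3\delta$-ball around each $z_i$ lies in the basin of $c_i$.

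For an original point $x\ne b$, the ratio of its term in (1) to that of $b$ is a constant times $e^{\langle x,y\rangle}$. This is exponentially small in $L$ when $\langle y,e\rangle\ge L/4$ and $\|y_\perp\|\le R+1$. By (A.2), $(a,b)$ is a gate for large $L$, and the $z_i$ are targets.

On the disk

$$\Sigma=\{y:\ \langle y,e\rangle=L/4,\ \|y_\perp\|\le R+1\}$$

the term of $a$ is also negligible, since its ratio to that of $b$ is $O(e^{-L^2/4})$. Thus $T_1=b+o(1)$ on $\Sigma$, and $\Sigma$ lies in the basin of $c_0$. The disk contains the whole section of the convex hull of the data by the hyperplane $\langle y,e\rangle=L/4$. Fix $L$. These facts, and the bound $\|T_1-T_1^0\|<\delta$ on $W$, survive small perturbations of the data.

Let $i\ge1$. For $y$ in the basin of $c_i$ define

$$N(y)=\min\{j\ge1:\ \langle T_1^j(y),e\rangle<L/4\}.$$

This is finite because the trajectory converges to $c_i$. The iterates lie in the convex hull and avoid $\Sigma$, so none of them lies on the hyperplane. Hence $N$ is locally constant, and therefore constant on every component of the basin.

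Apply Lemma 1 to any crossing, with $S_\tau=T_1$. For each $j$ it gives a point of the basin whose first $j$ iterates lie in $W$, so that $N>j$. Since $N$ is unbounded, the basin has infinitely many components.

The parameters supplied by Lemma 1 for $z_0,\dots,z_k$ all tend to the limit of the right endpoints of the $I_j$. Every crossing thus contains a point in the closure of all $k+1$ basins. The basins are open and disjoint, so this is a common boundary point. Using the crossings parallel to the axis at distance at most $\frac12$ from it, we see that the orthogonal projection of the common boundary contains a $(d-1)$-dimensional ball. ∎

### Proof of Theorem 2

We verify the assumptions of Theorem 1 for the first three points of (3), with $b=(0,-\eta)$ and $e=(-1,1)/\sqrt2$. Put $\ell=3/\sqrt2$ and $\alpha=\sqrt5/2$. The condition on inner products holds since $\ell>\alpha+\eta$.

Let $P=P(y)$ be the total share of the two points $(\ell,\pm\alpha)$. Then

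$$T_1(y)=\big(\ell P,\ \ \alpha P\tanh(\alpha y_2)-\eta(1-P)\big). \tag{B.1}$$

First let $\eta=0$. At a stationary point $y_1=\ell P$, and therefore

$$H(P):=\ln\frac{P}{1-P}-\frac92\Big(P-\frac12\Big)=\ln2-\frac58+\ln\cosh(\alpha y_2)>0.068 .$$

For $0\le x<\frac12$ we have $H(\frac12-x)\le x/2-16x^3/3<0.06$. On $[0.5,\,0.81]$ the function $H$ is convex, with endpoint values $0$ and $\ln(81/19)-1.395<0.06$. Hence $P>0.81$ at every stationary point.

The entries of the Jacobian at such a point are

$$J_{11}=\tfrac92P(1-P)<0.7,\qquad J_{12}=\ell(1-P)y_2,\qquad J_{22}=\tfrac54P-y_2^2 .$$

If $y_2\ne0$, then (B.1) gives $\frac54P=\alpha y_2\coth(\alpha y_2)\le1+\frac5{12}y_2^2$. It follows that

$$\det(\mathrm{Id}-J)\ge\Big(0.3\cdot\tfrac7{12}-\tfrac92\cdot0.19^2\Big)y_2^2>0 .$$

Together with $J_{11}<1$, this shows that every stationary point with $y_2\neq0$ is a mode.

At the stationary points with $y_2=0$ we have $\alpha^2P>1.01$. These points thus have an open neighborhood $U$ in which, for all small $\eta\ge0$,

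$$\alpha P\,|\tanh(\alpha y_2)|\ge|y_2| . \tag{B.2}$$

For $\eta=0$ the trajectory of $(-1,1)$ stays in $y_2>0$. By (B.2) it cannot converge to a point with $y_2=0$, so it converges to a mode $c_1$ in the upper half-plane. By persistence, $b+(-1,1)$ lies in the basin of $c_1$ for small $\eta$.

For small $\eta>0$ the trajectory of $b$ stays in $y_2<0$. Its limit $c_0$ is outside $U$, because by (B.1) and (B.2) the map strictly decreases $y_2$ at the points of $U$ with $y_2\le0$. By compactness, the stationary points outside $U$ are close to modes of the configuration $\eta=0$, and so satisfy $\|J\|<1$. Hence $c_0$ is a mode different from $c_1$, and Theorem 1 applies. ∎

### Proof of Theorem 3

Give the first three points of (3) weight 2, and the last point $a$ weight 1. By the two preceding proofs, for large $L$ the pair $(a,b)$ is a gate with $\gamma=\ln2$. It has targets $z_0=b$ and $z_1$ whose closed $3\delta$-balls lie in the basins of $c_0$ and $c_1$.

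By Lemma 2(iii), the path

$$t\mapsto T^j_{1+t}(p),\qquad s_-\le\kappa t\lambda^j\le s_+ ,$$

after rescaling its parameter, converges uniformly to the arc of Lemma 2(i). Fix $j$ so large that three conditions hold on this range of $t$:

- the path stays within $2\delta$ of the axis, and runs from $u<-0.8$ to $u>0.8$;
- $\|T_{1+t}-T_1^0\|<\delta$ on $W$;
- the two balls remain in their basins.

Add a point of small rational weight at $p$, and split all the points into nearby points of equal weight. Let $x_1$ be a point near $p$, and $x_2$ a point near $b$. For this data and all nearby data, the last two conditions still hold, and $t\mapsto T_{1+t}^j(x_1)$ is a crossing on a subinterval.

Apply Lemma 1 with $S_t=T_{1+t}$, using the targets $z_1$ and $z_0$ in turn. We obtain a decreasing sequence of bandwidths near 1 at which $x_1$ converges alternately to $c_1$ and $c_0$. The point $x_2$ always converges to $c_0$. ∎

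### Proof of Theorem 4

*The gates.* Start from $\bar a=(-4,1,0)$ and $\bar b=0$. Put $\rho=\sqrt{17}$, and use the orthonormal basis $e_0=\bar a/\rho$, $e_1=(1,4,0)/\rho$, $e_2=(0,0,1)$. For a small $\beta>0$ and $\beta_i=(i-1)\beta$, let

$$a_i=\rho(\cos\beta_i\,e_0+\sin\beta_i\,e_1),\qquad b_l=\rho\big((1-\cos\beta_l)\,e_0+\sin\beta_l\,e_2\big).$$

These points lie on two linked circles, a known way to obtain quadratically many Gabriel edges [6]. In $R^3$ take $i,l\le\lceil\sqrt m\,\rceil$ and select $m$ of the pairs $(a_i,b_l)$. In the plane take $i\le m$ and $l=1$.

For $i'\ne i$ and small $\beta$,

$$\rho^{-2}\langle a_{i'}-a_i,\ a_{i'}-b_l\rangle=1-\cos(\beta_{i'}-\beta_i)-(\cos\beta_{i'}-\cos\beta_i)(1-\cos\beta_l)\ge\beta^2/2-O(\beta^4)>0 .$$

The same computation applies with the two circles exchanged. The inequality $\langle x-a,x-b\rangle>0$ says that $x$ is farther from the midpoint of $a$ and $b$ than they are. Hence the midpoint of each pair is strictly closer to that pair than to the remaining $a$'s and $b$'s. This condition is open. After a small perturbation, made within the plane in the planar case, the lengths $r_1,\dots,r_m$ of the selected pairs are distinct.

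*The destinations.* Add the points $\bar q_j=(4,\,j/(8k),\,0)$ for $j=1,\dots,k$. Multiply all coordinates by $L$, and put $q_j=L\bar q_j$. Give the $a$'s weight 1, the $b$'s weight 2, and the $q$'s weight $e^{12L^2}$.

At $h=1$ and within unit distance of $Ly$, the term of the point $Lx$ in (1) equals $\exp(-L^2\pi_x(y)/2+O(L))$. Here $\pi_x(y)=\|y-x\|^2$ for the $a$'s and $b$'s, and $\pi_x(y)=\|y-x\|^2-24$ for the $\bar q$'s. For large $L$, the terms with the smallest $\pi_x(y)$ dominate exponentially.

The midpoints are close to $(-2,\frac12,0)$. There $\pi$ is close to $17/4$ for the pair itself, and exceeds 11 for the $\bar q$'s. By (A.2), each selected pair is a gate for large $L$, with $\delta=1/10$ and $\gamma=\ln2$.

On the segment joining a pair, consider the point with second coordinate $j/(8k)$. It is close to $(-j/(2k),\,j/(8k),\,0)$, so after scaling it is a target. At this point $\bar q_j$ is strictly the nearest of the $\bar q$'s. Moreover $\pi_{\bar q_j}<0$ there, since $4.5^2<24$. The term of $q_j$ thus dominates on the unit ball around the target, and it also dominates on the unit ball around $q_j$.

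On both balls $T_1-q_j$ tends to zero in $C^1$ as $L\to\infty$. There is consequently a mode near $q_j$ whose basin contains both balls. Every gate therefore has a target for each of the $k$ modes.

*Independence.* Number the gates from 1 to $m$. For large $L$ the eigenvalues $\lambda_i(L)$ are analytic, being simple eigenvalues at nondegenerate fixed points. By Lemma 2,

$$\frac1{\ln\lambda_i(L)}=\frac1{2\ln L+\ln(r_i^2/4)}+O(L^{-2}). \tag{C.1}$$

The $r_i$ are distinct, so a nontrivial integer combination of the leading terms is a nonzero rational function of $\ln L$. Such a function is not $O(L^{-2})$. The same combination of the left sides is thus a nonzero analytic function, and has countably many zeros. There are countably many combinations, so we can fix a large $L$ at which the $1/\ln\lambda_i$ are rationally independent.

*Nondegeneracy.* Multiply the weight of each point $x$ by $e^{\langle\theta,x\rangle}$. At $h=1$ the map becomes $y\mapsto T_1(y+\theta)$. All its fixed points are nondegenerate when $\theta$ is a regular value of $y\mapsto y-T_1(y)$. By Sard's theorem this holds for almost every $\theta$.

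For $\theta$ in a small ball around 0, the gates and their targets persist. Each nontrivial integer combination of the $1/\ln\lambda_i$ is analytic in $\theta$ and nonzero at 0, hence nonzero almost everywhere. Fix a small $\theta$ for which both nondegeneracy and independence hold. Statements 1 and 2 then hold on some interval $I=[1,1+\varepsilon']$ with $0<\varepsilon'\le\varepsilon$.

*The marked points.* Let $p_i$ be the fixed point of the $i$-th gate at $h=1$. By Lemma 3, for each $\sigma$ there is an $h_\sigma\in I$ at which every $p_i$ converges to the mode near $q_{\sigma(i)}$.

These are finitely many conditions. They persist when the $p_i$ are added to the data with small enough weights, and all the weights are replaced by close rationals. Statements 1 and 2 persist too, since $I$ and the convex hull are compact. Clearing the denominators completes the proof. ∎

### Proof of Theorem 5

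*Statement 1.* In Theorem 4, different maps $\sigma$ give different clusterings, so there are at least $k^m$. Take $k=\lfloor n/\ln n\rfloor$, and take $m$ as large as $n$ points allow. Then $m=(1-o(1))n$ in $R^3$ and $m=(\frac12-o(1))n$ in $R^2$. Any missing points are added with very small weights, which preserves all three statements of Theorem 4. Embedding the data in a higher dimension does not change its clusterings.

*Statement 2.* Use the four weighted points from the proof of Theorem 3, with $L\in[L_0,2L_0]$ and $L_0$ large. Add a fifth point exactly at the fixed point $p$ of the gate. By (2), $p$ remains fixed at $h=1$. By compactness, one small rational weight for this point preserves the gate and its two targets for all these $L$. After clearing denominators, the total weight is an integer $n_0$ independent of $L$.

The eigenvalue $\lambda$ is continuous in $L$, and by Lemma 2 it is not constant. The values of $1/\ln\lambda$ thus fill an interval, and we can choose $m$ of them which are rationally independent. Apply Lemma 3 to the corresponding $m$ data sets. For every subset of these data sets there is a bandwidth at which $p$ joins the cluster of $b$ in exactly that subset.

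Place the $m$ data sets far apart, and split their points into nearby points of unit weight. By persistence, the resulting $n_0m$ points have at least $2^m$ clusterings. Other values of $n$ are reached by adding distant points.

*Statement 3.* Let $X$ be the data of Theorem 4, with map $T^X_h$ and bandwidths $h_\sigma$. Choose an integer $\Lambda$ larger than the total weight of $X$ divided by $\varepsilon$. Introduce $mQ$ new orthonormal directions $e_{ir}$, where $i\le m$ and $r\le Q$. The $i$-th group consists of the points $p_i+Re_{ir}$, each of weight $\Lambda/Q$. We choose $R$ large, and then $Q$ large.

On a ball of fixed radius $\rho_0$ around the origin, the new terms of (1) sum to at most $m\Lambda e^{-(R-\rho_0)^2/2h^2}$. Their effect on the map and its Jacobian thus tends to zero as $R\to\infty$, uniformly in $Q$. The tolerances in persistence do not depend on $Q$ either, because $T_h^X$ ignores the new coordinates.

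At the point $p_i+Re_{ir}$, the old terms equal their values at $p_i$ times the common factor $e^{-R^2/2h^2}$. The new terms sum to at most $m\Lambda e^{-R^2/h^2}+\Lambda/Q$. The first step from this point therefore ends arbitrarily close to $T_h^X(p_i)$. By persistence, at each $h_\sigma$ the whole $i$-th group converges to the mode near $q_{\sigma(i)}$.

Finally, multiply the weights by $Q$ and split all the points into nearby points of unit weight. ∎
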